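# A short proof of excess-risk consistency of the group hard thresholding estimator of a Gaussian mean

Claude

*Autonomous unpublished manuscript*

We consider the estimation of a $p$-dimensional Gaussian mean from $n$ observations, at most $\varepsilon n$ of which are shifted by arbitrary deterministic vectors. Minasyan (2022) showed that the worst-case risk of group hard thresholding approaches the outlier-free minimax risk when $p=O(n)$ and $\varepsilon p^{1/4}\log^{1/2}\varepsilon^{-1}\to0$. This note gives a simpler proof, for the same estimator and threshold and under the same assumptions. The outliers are handled by the law of cosines, and the inliers by one application of Gaussian concentration. Neither random matrix estimates nor bounds on the shifts of undetected outliers are needed.

**Keywords:** Robust estimation, Excess risk, Group hard thresholding.

**AMS subject classification:** 62F35.

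## 1 Introduction

The estimation of a Gaussian mean from contaminated data goes back to Huber (1964), and its multivariate minimax rate under Huber contamination was found by Chen et al. (2018). Collier and Dalalyan (2019) studied outliers that are shifted Gaussian vectors, and analyzed group thresholding for estimating the sum of the shifts. Minasyan (2022) asked whether a robust estimator can approach the outlier-free risk itself, and not only its order of magnitude. That paper introduced the excess risk and showed that it vanishes for group hard thresholding around the coordinatewise median. Dalalyan and Minasyan (2022) obtained asymptotic efficiency under adversarial contamination for a different estimator, based on iterative reweighting.

We give a new proof of the theorem of Minasyan (2022). The original proof, which is the only earlier one we know of, separates each outlier into its shift and its noise. It bounds the shift of every undetected outlier, and must then control cross terms between the noise and the median. This takes Hölder's inequality and two uses of a bound on the operator norm of a Gaussian matrix. Here the outliers are kept whole. The inner product of two undetected outliers, centered at the median, is bounded in terms of the distance between them, and the median cancels from that distance. All the steps just listed are thereby replaced by the mean and variance of a $\chi^2$ variable. We also need only the second moment of the median instead of the fourth, and we prove the required bound.

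We now fix the setting. The observations are

$$\boldsymbol Y_i=\boldsymbol\mu+\boldsymbol\theta_i+\boldsymbol\xi_i,\qquad \boldsymbol\xi_i\overset{\text{iid}}{\sim}\mathcal N(\mathbf 0,I_p),\qquad i=1,\dots,n,$$

where $\boldsymbol\mu\in\mathbb R^p$ and $\boldsymbol\Theta=[\boldsymbol\theta_1\dots\boldsymbol\theta_n]$ are deterministic and unknown. The set $\mathcal O=\{i:\boldsymbol\theta_i\ne\mathbf 0\}$ indexes the outliers and its complement $\mathcal O^c$ the inliers. Write $\|\boldsymbol V\|_{\mathbb L_2}=(\mathbb E\|\boldsymbol V\|_2^2)^{1/2}$. For $\varepsilon\in(0,1/2)$, the worst-case excess risk of an estimator $\widehat{\boldsymbol\mu}$ is

$$\mathcal E(\widehat{\boldsymbol\mu};n,p,\varepsilon)=\sup_{\boldsymbol\mu,\boldsymbol\Theta:\ |\mathcal O|\le\varepsilon n}\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|_{\mathbb L_2}-\sqrt{\frac pn}.$$

It is nonnegative, because for $\boldsymbol\Theta=\mathbf 0$ the sample mean is minimax, with risk $\sqrt{p/n}$ (Lehmann and Casella, 1998, Chapter 5).

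The only result quoted in our upper bound is the Gaussian concentration inequality (Boucheron et al., 2013, Theorem 5.5). If $\boldsymbol G$ is a standard Gaussian vector and $f$ is a real function that is $K$-Lipschitz for the Euclidean norm, then

$$\mathbb E\,e^{t(f(\boldsymbol G)-\mathbb Ef(\boldsymbol G))}\le e^{K^2t^2/2}\qquad\text{for all }t\in\mathbb R.\tag{1}$$

## 2 Group Hard Thresholding

Let $\widehat{\boldsymbol\mu}_{\rm Med}$ denote the coordinatewise median of the observations, the two middle values being averaged when $n$ is even. Given $\lambda>0$, set

$$\boldsymbol Z_i=\boldsymbol Y_i-\widehat{\boldsymbol\mu}_{\rm Med},\qquad s_i=\mathbb 1(\|\boldsymbol Z_i\|_2\le\lambda).$$

The group hard thresholding estimator moves every observation with $s_i=0$ to the median and then takes the average:

$$\widehat{\boldsymbol\mu}_{\rm GHT}=\frac1n\sum_{i=1}^n\big(\boldsymbol Y_i-(1-s_i)\boldsymbol Z_i\big).\tag{2}$$

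**Theorem 1** (Minasyan, 2022). *Suppose that $p_n=O(n)$ and $\varepsilon_np_n^{1/4}\log^{1/2}\varepsilon_n^{-1}\to0$. Then the estimator* (2) *with $\lambda^2=p_n+8\sqrt{p_n\log\varepsilon_n^{-1}}+16\log\varepsilon_n^{-1}$ satisfies*

$$\lim_{n\to\infty}\mathcal E(\widehat{\boldsymbol\mu}_{\rm GHT};n,p_n,\varepsilon_n)=0.$$

*Proof.* We drop the index $n$ and put $L=\log\varepsilon^{-1}$, so that $\lambda=\sqrt p+4\sqrt L$. Since $L\ge\log2$, the assumptions imply

$$\varepsilon\to0,\qquad\varepsilon^2\sqrt{pL}\to0,\qquad p=O(n).\tag{3}$$

In particular, we may assume that $\varepsilon\le1/4$, and hence $L\ge1$. The sign $\lesssim$ hides an absolute constant, and all bounds are uniform in $\boldsymbol\mu$ and in $\boldsymbol\Theta$ with $|\mathcal O|\le\varepsilon n$.

Let $\boldsymbol\delta=\widehat{\boldsymbol\mu}_{\rm Med}-\boldsymbol\mu$. The $i$th summand in (2) equals $\boldsymbol\mu+\boldsymbol\delta+s_i\boldsymbol Z_i$, and for an inlier it also equals $\boldsymbol\mu+\boldsymbol\xi_i-(1-s_i)\boldsymbol Z_i$. Therefore

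$$\widehat{\boldsymbol\mu}_{\rm GHT}-\boldsymbol\mu=\frac1n\sum_{i\in\mathcal O^c}\boldsymbol\xi_i+T_1+T_2-T_3,$$

where

$$T_1=\frac{|\mathcal O|}{n}\,\boldsymbol\delta,\qquad T_2=\frac1n\sum_{i\in\mathcal O}s_i\boldsymbol Z_i,\qquad T_3=\frac1n\sum_{i\in\mathcal O^c}(1-s_i)\boldsymbol Z_i.$$

The first term has $\mathbb L_2$ norm at most $\sqrt{p/n}$. It remains to prove that $T_1$, $T_2$ and $T_3$ tend to zero in $\mathbb L_2$.

*The median.* Fix a coordinate $j$ and $t>0$, and let $q=\mathbb P(\xi_{1j}>t)\le1/2$. If $\delta_j>t$, the set $\{i:\xi_{ij}>t\}$ has at least $(1/2-\varepsilon)n$ elements. Summing over the at most $2^n$ possible values of this set gives

$$\mathbb P(\delta_j>t)\le2^nq^{(1/2-\varepsilon)n}(1-q)^{(1/2+\varepsilon)n}=\big[4q(1-q)\big]^{(1/2-\varepsilon)n}\big[2(1-q)\big]^{2\varepsilon n}.$$

Here $2(1-q)\le1+t\le e^t$ and, for independent standard Gaussian variables $g$ and $g'$,

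$$4q(1-q)=\mathbb P(|g|\vee|g'|>t)\le\mathbb P(g^2+g'^2>t^2)=e^{-t^2/2}.$$

Thus $\mathbb P(\delta_j>t)\le e^{-nt^2/8+2\varepsilon nt}\le e^{-nt^2/16}$ for $t\ge32\varepsilon$. The same holds for $-\delta_j$, so

$$\mathbb E\|\boldsymbol\delta\|_2^2\le p\Big((32\varepsilon)^2+\int_0^\infty4te^{-nt^2/16}\,dt\Big)=32p\Big(32\varepsilon^2+\frac1n\Big).\tag{4}$$

By (3), it follows that $\|T_1\|_{\mathbb L_2}^2\lesssim\varepsilon^4p+\varepsilon^2p/n\to0$.

*The retained outliers.* Let $i\ne k$. Since $\boldsymbol Z_i-\boldsymbol Z_k=\boldsymbol Y_i-\boldsymbol Y_k$, the law of cosines gives

$$s_is_k\,\boldsymbol Z_i^\top\boldsymbol Z_k=s_is_k\,\frac{\|\boldsymbol Z_i\|_2^2+\|\boldsymbol Z_k\|_2^2-\|\boldsymbol Y_i-\boldsymbol Y_k\|_2^2}{2}\le\Big(\lambda^2-\tfrac12\|\boldsymbol Y_i-\boldsymbol Y_k\|_2^2\Big)_+.\tag{5}$$

The right-hand side does not involve the median. Projecting onto a hyperplane orthogonal to $\boldsymbol\theta_i-\boldsymbol\theta_k$ removes the shifts as well: it shows that $\frac12\|\boldsymbol Y_i-\boldsymbol Y_k\|_2^2\ge Q$ for a variable $Q\sim\chi^2_{p-1}$, with $Q=0$ if $p=1$. As $Q$ has mean $p-1$ and variance $2(p-1)$,

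$$\mathbb E\big[s_is_k\,\boldsymbol Z_i^\top\boldsymbol Z_k\big]\le\mathbb E|\lambda^2-Q|\le\lambda^2-p+1+\sqrt{2p}\lesssim\sqrt{pL}+L.$$

The expansion of $\|nT_2\|_2^2$ has at most $(\varepsilon n)^2$ such terms, and at most $\varepsilon n$ diagonal terms $s_i\|\boldsymbol Z_i\|_2^2\le\lambda^2$. Hence, by (3),

$$\|T_2\|_{\mathbb L_2}^2\lesssim\varepsilon^2\big(\sqrt{pL}+L\big)+\frac{\varepsilon(p+L)}{n}\to0.$$

*The rejected inliers.* Fix $i\in\mathcal O^c$ and regard $X=\|\boldsymbol Z_i\|_2=\|\boldsymbol\xi_i-\boldsymbol\delta\|_2$ as a function of all the $np$ variables $\xi_{kj}$. To apply (1), we bound its Lipschitz constant and its mean.

A median is nondecreasing in each argument and commutes with adding a constant to all of them. So if each $\xi_{kj}$ is changed by $h_{kj}$, the change in $\delta_j$ lies between $\min_kh_{kj}$ and $\max_kh_{kj}$. The coordinate $\xi_{ij}-\delta_j$ then moves by at most

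$$\max_k|h_{ij}-h_{kj}|\le\Big(2\sum_kh_{kj}^2\Big)^{1/2}.$$

Squaring and summing over $j$ shows that $X$ is $\sqrt2$-Lipschitz.

Let $\delta_j^0$ be the value of $\delta_j$ when $\xi_{ij}$ is set to zero. It is independent of $\xi_{ij}$, and $\xi_{ij}\delta_j\ge\xi_{ij}\delta_j^0$ by monotonicity. Thus $\mathbb E[\xi_{ij}\delta_j]\ge0$, which gives $\mathbb EX^2\le p+\mathbb E\|\boldsymbol\delta\|_2^2$. By (4),

$$\mathbb EX\le\sqrt p+\frac{\mathbb E\|\boldsymbol\delta\|_2^2}{2\sqrt p}\le\sqrt p+\eta,\qquad\text{where}\quad\eta=16\sqrt p\,\Big(32\varepsilon^2+\frac1n\Big)\to0.$$

Now take $t=2\sqrt L\ge2/\lambda$. On the event $X>\lambda$ we have $(X/\lambda)^2\le e^{2(X/\lambda-1)}\le e^{t(X-\lambda)}$. Since $\lambda-\mathbb EX\ge4\sqrt L-\eta$, inequality (1) yields

$$\mathbb E\big[X^2\,\mathbb 1(X>\lambda)\big]\le\lambda^2\,\mathbb Ee^{t(X-\lambda)}\le\lambda^2e^{t^2-t(4\sqrt L-\eta)}=\lambda^2\varepsilon^4e^{2\eta\sqrt L}.$$

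By the triangle inequality,

$$\|T_3\|_{\mathbb L_2}\le\lambda\varepsilon^2e^{\eta\sqrt L}.$$

If $\varepsilon\ge1/n$, then $\eta\sqrt L\lesssim\varepsilon^2\sqrt{pL}+\sqrt{p\log n}/n\to0$ and $\lambda\varepsilon^2\lesssim\varepsilon^2\sqrt{pL}\to0$. In the outlier-free case $\varepsilon<1/n$, we use instead that $\eta\sqrt L\le L$ for large $n$, so the bound is at most $\lambda\varepsilon\le\sqrt p/n+4\varepsilon\sqrt L\to0$. In both cases $\|T_3\|_{\mathbb L_2}\to0$, and the theorem follows. $\square$

The assumptions entered only through (3). The conclusion therefore holds with $\log^{1/4}\varepsilon_n^{-1}$ in place of $\log^{1/2}\varepsilon_n^{-1}$ in the condition on $\varepsilon_n$.

**Acknowledgments.** The theorem, and the plan of writing the error as a Gaussian average plus small remainders, are due to Minasyan (2022). Relating inner products of points in a ball to their mutual distances, as in (5), is a classical device in sphere packing (Blichfeldt, 1929; Rankin, 1955). The bound (4) is of a well-known type. Its proof combines the usual binomial estimate for a sample quantile with the classical comparison of the Gaussian measures of a square and a disc.

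## References

H. F. Blichfeldt. The minimum value of quadratic forms, and the closest packing of spheres. *Mathematische Annalen*, 101:605–608, 1929.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46(5):1932–1960, 2018.

O. Collier and A. S. Dalalyan. Multidimensional linear functional estimation in sparse Gaussian models and robust estimation of the mean. *Electronic Journal of Statistics*, 13(2):2830–2864, 2019.

A. S. Dalalyan and A. Minasyan. All-in-one robust estimator of the Gaussian mean. *Annals of Statistics*, 50(2):1193–1219, 2022.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1):73–101, 1964.

E. L. Lehmann and G. Casella. *Theory of Point Estimation*. Second edition, Springer, 1998.

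A. Minasyan. Excess-risk consistency of group-hard thresholding estimator in robust estimation of Gaussian mean. Version dated February 23, 2022.

R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2:139–144, 1955.
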